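\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Rall}{\mc{R}_{\rm all}}
\newcommand{\Rper}{\mc{R}_{\rm per}}
\newcommand{\Rfix}{\mc{R}_{\rm fix}}

\begin{document}
\title{Age-Violation Decay Rates of Causal Many-Source Policies: A Factor-Four Characterization for Exponential and Geometric Transmission Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large number of sources share one nonpreemptive link with i.i.d.\ transmission times. The sources form a fixed number of groups, and each group has an age of information (AoI) threshold proportional to the system size. We ask how fast the fractions of time spent above the thresholds can decay as the system grows. We give an explicit region $\mc P$ of decay-rate vectors that is attained by staggered periodic sampling with first come first serve queues. For exponential, gamma, or geometric transmission times, we prove that every causal policy stays inside $4\mc P$, even if it samples at will and discards packets. The factor holds for all groups simultaneously, whatever the number of groups, the thresholds, and the load. Two further results hold under a general light-tail assumption. First, as the load approaches capacity, the factor for a common decay rate improves to $1.46$, and to $1$ if the largest threshold is a multiple of all the others. For exponential transmission times, this divisibility is also necessary for the factor $1$. Second, every scheduler with a fixed cyclic order, including generalized round robin, stays inside $\mc P$, and the best such scheduler can lose an unbounded factor.
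\end{abstract}

\section{Introduction}\label{sec:intro}
Monitoring and control applications in the Internet of Things need recent data from many devices that share one link. The age of information (AoI) \cite{Kaul12} records how old the newest delivered sample of a device is. When stale data is unsafe, a small average age is not enough. The requirement is then a threshold that the age may exceed only with very small probability.

For a single source, this violation probability was bounded by Seo and Choi \cite{Seo19}, and Champati {\it et al.} \cite{Champati21} optimized bounds on it over the sampling rate. For several sources, Bedewy {\it et al.} \cite{Bedewy21} optimized sampling and scheduling for average age penalties. Srivastava {\it et al.} \cite{Srivastava19} showed that serving the oldest source gives the best tail of the maximum age over erasure channels, as a common threshold tends to infinity. Schedulers for given thresholds and violation tolerances were developed in \cite{Li24,Zhou23}.

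Our starting point is the work of Lin, Huang, and Hsu \cite{Lin23}. They considered heterogeneous groups of periodic sources whose periods and thresholds grow linearly with the number of sources. They proposed generalized round robin (GRR) and bounded the decay rate of its peak-age violation probability under two disciplines. Infinite packet queueing (IPQ) sends all packets of a source in first come first serve (FCFS) order, while single packet queueing (SPQ) keeps only the newest one. The sequel \cite{Lin25} notes that GRR cannot meet all requirements and analyzes randomized schedulers.

These many-source results evaluate particular policies. They leave open which decay rates are possible at all, how much is lost by a round-robin order, and how much can be gained by discarding packets. Converse bounds for multiclass queues \cite{Bertsimas98,Stolyar01} do not answer these questions, because they rely on a workload that the scheduler cannot change. Here every update moves the next deadline of its source, and a policy can shed load as soon as it sees the link slow down.

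We address these questions for a fixed number of groups and a nonpreemptive link whose i.i.d.\ transmission times satisfy the light-tail Assumption~\ref{as:tail}. Violation is measured as a fraction of time, and Remark~\ref{rmk:peak} relates this to the peak-age metric of \cite{Lin23}. The contributions are as follows.
\begin{enumerate}
\item We define an explicit region $\mc P$ of decay-rate vectors and attain it under the IPQ, with designed sampling periods and phases (Theorem~\ref{thm:ach}). Our main result is that, for exponential, gamma, or geometric transmission times, no causal policy achieves a vector outside $4\mc P$ (Theorem~\ref{thm:main}). Thus, on the exponential scale, if any policy attains violation probabilities $p_1,p_2,\ldots$, then periodic sampling without packet drops attains $p_1^{1/4},p_2^{1/4},\ldots$.

\item Every policy that serves the sources in a fixed cyclic order stays inside $\mc P$, even if it samples at will (Theorem~\ref{thm:fix}). The best such policy can lose an unbounded factor (Theorem~\ref{thm:cap}).

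\item As the load approaches capacity, we determine the best common decay rate over all causal policies within a factor $(3+2\sqrt2)/4<1.46$. We determine it asymptotically exactly when the largest threshold is a multiple of the others. For exponential transmission times, the IPQ is asymptotically optimal if and only if this divisibility holds (Theorem~\ref{thm:cap}).
\end{enumerate}

Several tools are borrowed. Our scheduler is a nonlinear relative of the longest-queue and largest-weighted-delay rules of \cite{Bertsimas98,Stolyar01}. Its analysis uses a Lyapunov function in the spirit of \cite{Venkat10} and an exponential drift argument as in \cite{Hajek82}. Polymatroids \cite{Edmonds70} are a classical description of mean performance in multiclass queues \cite{Shanthikumar92}. Comparing the demand in an interval with the available service is standard in real-time scheduling \cite{Baruah90}. The new step is to extract nominal service rates from an arbitrary policy and turn them into sampling rates for a periodic one.

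Section~\ref{sec:model} gives the model and defines $\mc P$. Section~\ref{sec:IPQ} treats periodic sampling under the IPQ, and Section~\ref{sec:all} treats arbitrary policies. Section~\ref{sec:disc} works out an example, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
We write $[\eta]=\{1,\ldots,\eta\}$ and $(x)^+=\max\{x,0\}$. For a vector $r$ and a set $\mc G\subseteq[\eta]$, let $r(\mc G)=\sum_{g\in\mc G}r_g$. The letter $C$ denotes constants that depend neither on $n$ nor on time. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[htbp]\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|r|p{10cm}|}
\hline
$n_g=\lceil\alpha_g n\rceil$ & number of sources in group $g\in[\eta]$\\
$nx_g$ & age threshold of group $g$, with $x_1\le\cdots\le x_\eta$\\
$\rho_g=\alpha_g/x_g$ & least update rate that group $g$ needs\\
$p_g$, $\gamma_g$ & age violation probability of group $g$ and its decay rate\\
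$\mu,\sigma^2,\Lambda$ & mean, variance, and log moment generating function of a transmission time\\
$N_g[s,t)$, $N[s,t)$ & number of transmissions of group $g$, or of all groups, starting in $[s,t)$\\
$Z_g(t)$ & number of sources of group $g$ whose age exceeds $nx_g$ at time $t$\\
\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
We describe the network in Section~\ref{sub:net} and the problem in Section~\ref{sub:aoi}. The region $\mc P$ is introduced in Section~\ref{sub:region}.

\subsection{Network model}\label{sub:net}
There are $\eta$ groups. Group $g$ has $n_g=\lceil\alpha_gn\rceil$ sources, indexed by $(g,i)$, and threshold $nx_g$. The positive numbers $\alpha_g$ and $x_1\le\cdots\le x_\eta$ are fixed while $n\to\infty$. A base station (BS) sends one packet at a time and cannot interrupt a transmission. Each transmission time is a copy of a random variable $V>0$, independent of everything determined when the transmission starts. Let $\Lambda(\theta)=\log\E e^{\theta V}$.

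\begin{assumption}\label{as:tail}
For some $\theta_{\max}\in(0,\infty]$, $\Lambda$ is finite on $[0,\theta_{\max})$ and $\Lambda(\theta)/\theta\to\infty$ as $\theta\uparrow\theta_{\max}$.
\end{assumption}
This assumption is in force throughout. It covers the two laws simulated in \cite{Lin23}: the exponential law, and the geometric law that results from retransmission over an erasure channel.

A \emph{causal policy} decides when sources generate packets, which packets are dropped, when the BS idles, and which packet is sent next. It may use the entire past and private randomness, and it may generate a packet at the moment its transmission starts. We single out two subclasses.
\begin{itemize}
\item In a \emph{periodic IPQ policy}, each source generates packets with its own deterministic period and phase. Its packets are sent in FCFS order, and none is dropped. Scheduling among sources is arbitrary.
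\item In a \emph{fixed-order policy}, the sequence of served sources is deterministic and periodic. Sampling, dropping, and idling are arbitrary. GRR belongs to this class under both the IPQ and the SPQ.
\end{itemize}
Under any policy, comparison with a renewal process gives
\begin{equation}\label{eq:renewal}
\E N[t,t+1)\le C,\qquad \limsup_{t\to\infty}\frac{\E N[0,t)}{t}\le\frac1\mu,\qquad \limsup_{t\to\infty}\frac{N[0,t)}{t}\le\frac1\mu\ \text{ a.s.}
\end{equation}

\subsection{Age of information and problem formulation}\label{sub:aoi}
The age of source $(g,i)$ is $\Delta_{g,i}(t)=t-U_{g,i}(t)$. Here $U_{g,i}(t)$ is the generation time of its newest packet delivered by time $t$, or $0$ if there is none. The source is \emph{stale} if $\Delta_{g,i}(t)>nx_g$ and \emph{fresh} otherwise. If its $k$-th delivered packet is generated at $S_{g,i}(k)$ and delivered at $D_{g,i}(k)$, the peak age is $A_{g,i}(k)=D_{g,i}(k)-S_{g,i}(k-1)$, with $S_{g,i}(0)=0$.

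\begin{define}[Age violation probability]
For group $g$, let
\[
p_g=\max_i\ \limsup_{t\to\infty}\frac1t\int_0^t\Pr\big(\Delta_{g,i}(s)>nx_g\big)\,ds .
\]
\end{define}
\begin{define}[Achievable decay rates]
A vector $\gamma\in(0,\infty)^\eta$ is achievable if some sequence of policies satisfies $\liminf_{n\to\infty}-\frac1n\log p_g\ge\gamma_g$ for every $g$. The sets of vectors achievable by causal, periodic IPQ, and fixed-order policies are $\Rall$, $\Rper$, and $\Rfix$, respectively.
\end{define}

\begin{remark}\label{rmk:peak}
The metric of \cite{Lin23} is $\Pr(A_{g,i}(k)\ge nx_g)$, or its long-run average over $k$. Theorem~\ref{thm:ach} bounds it directly. A converse for this metric needs a side condition, since a policy could hide one long outage among a huge number of updates. Suppose that $\sup_{g,i,k}\E A_{g,i}(k)^m\le e^{o(n)}$ for every $m$, and let $\bar p_g$ be the largest upper long-run average in group $g$. The stale time of a source before $t$ is at most $\sum_{k\le N[0,t)+1}A_{g,i}(k)\ind{A_{g,i}(k)\ge nx_g}$. By \eqref{eq:renewal} and H\"older's inequality,
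\[
p_g\le\frac2\mu\Big(\sup_{i,k}\E A_{g,i}(k)^m\Big)^{1/m}\bar p_g^{\,1-1/m}.
\]
Since $m$ is arbitrary, all our converses also bound the decay rates of $\bar p_g$ for such policies.
\end{remark}

\subsection{A region of decay rates}\label{sub:region}
The ratio $\Lambda(\theta)/\theta$ increases strictly from $\mu$ to $\infty$. For $0<s<1/\mu$, let $\theta(s)$ be the positive root of $s\Lambda(\theta)=\theta$, and set
\begin{equation}
\psi(s)=\frac{s}{\theta(s)}=\frac1{\Lambda(\theta(s))}.
\end{equation}
Put $\psi(0)=0$, and $\psi(s)=\infty$ for $s\ge1/\mu$. The number $1/\psi(s)$ is the classical decay rate of the backlog of a single queue fed periodically at rate $s$. For $T,w>0$, define
\[
I(T,w)=\sup_{\theta\ge0}\{\theta T-w\Lambda(\theta)\}.
\]
This function is finite, continuous, and homogeneous of degree one. By Cram\'er's theorem \cite{Dembo98}, independent copies of $V$ satisfy
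\begin{equation}\label{eq:cramer}
\Pr\big(V_1+\cdots+V_{\lceil nw\rceil}\ge nT+O(1)\big)=e^{-nI(T,w)+o(n)}.
\end{equation}

\begin{lemma}\label{lem:psi}
For $s\ge0$ and $u>0$,
\begin{equation}\label{eq:dual}
\sup\{sT-w:\ T,w>0,\ I(T,w)\le u\}=u\,\psi(s).
\end{equation}
In particular, $\psi$ is convex and nondecreasing. Moreover, as $s\uparrow1/\mu$ and $d/T\downarrow0$,
\begin{equation}\label{eq:taylor}
\psi(s)\sim\frac{\sigma^2}{2\mu^2(1-\mu s)},\qquad I\Big(T,\frac T\mu-d\Big)\sim\frac{\mu^3d^2}{2\sigma^2T}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0<s<1/\mu$, choosing $\theta=\theta(s)$ gives $I(T,w)\ge(sT-w)/\psi(s)$. Equality holds on the ray $T=w\Lambda'(\theta(s))$, along which $I$ takes every positive value. This proves \eqref{eq:dual} for such $s$. The case $s\ge1/\mu$ follows by monotonicity, and the case $s=0$ by taking $T=\mu w\downarrow0$. The left side of \eqref{eq:dual} is a supremum of increasing affine functions of $s$. Finally, \eqref{eq:taylor} follows from $\Lambda(\theta)=\mu\theta+\sigma^2\theta^2/2+O(\theta^3)$.
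\end{IEEEproof}

\begin{define}[The region $\mc P$]
For $r,\gamma\in(0,\infty)^\eta$ and $\mc G\subseteq[\eta]$, let
\[
F(\mc G;r,\gamma)=\int_0^\infty\psi\Big(\sum_{g\in\mc G:\ \gamma_g>u}r_g\Big)\,du .
\]
The region $\mc P$ consists of all $\gamma\in(0,\infty)^\eta$ for which some $r\in(0,\infty)^\eta$ satisfies
\begin{equation}\label{eq:P}
\sum_{g\in\mc G}(r_gx_g-\alpha_g)\ \ge\ F(\mc G;r,\gamma)\qquad\text{for all }\mc G\subseteq[\eta].
\end{equation}
\end{define}
We write $b_g=r_gx_g-\alpha_g$. Condition \eqref{eq:P} forces $b_g>0$ and $r([\eta])<1/\mu$. For given $\gamma$, it is a convex feasibility problem in $r$. Note also that $F$ is nondecreasing and homogeneous of degree one in $\gamma$.

Intuitively, $r_g$ is the total sampling rate of group $g$, and $nb_g$ is the backlog that the group can hold while staying fresh. During an event of probability $e^{-nu}$, only the groups with $\gamma_g>u$ still need protection. Each further increment $du$ can add $n\psi(\cdot)\,du$ to their backlog, and $F$ adds up these amounts.

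\section{Periodic Sampling under the IPQ}\label{sec:IPQ}
In this section we show that $\mc P$ is achievable. Fix $\gamma\in\mc P$ and a vector $r$ satisfying \eqref{eq:P}.

\subsection{Proposed policy under the IPQ}
Group $g$ generates its packet number $j=0,1,2,\ldots$ at time $j/r_g$, and this packet belongs to source $(g,1+(j\bmod n_g))$. Each source therefore has period $n_g/r_g$, and the phases are evenly staggered. The packets of a group are sent in order. We define its backlog as
\[
Y_g(t)=r_gt-(\text{number of packets of group $g$ delivered by time } t).
\]
When the BS is free, group $g$ has a waiting packet exactly when $Y_g\ge0$.

To choose among groups, we first divide $b_g$ among the reliability levels. Let $u_1<\cdots<u_L$ be the distinct values of the $\gamma_g$, let $u_0=0$, and put $\mc S_l=\{g:\gamma_g\ge u_l\}$. Since $\psi$ is convex, $f_l(\mc G)=\psi(r(\mc G\cap\mc S_l))$ is supermodular. Also, $F=\sum_l(u_l-u_{l-1})f_l$.

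For a supermodular $f$ with $f(\emptyset)=0$, let $\mc Q(f)=\{\beta:\beta(\mc G)\ge f(\mc G)\text{ for all }\mc G\}$. Edmonds' greedy theorem \cite{Edmonds70} states that, for $\omega\ge0$, the minimum of $\omega\cdot\beta$ over $\mc Q(f)$ is $\int_0^\infty f(\{g:\omega_g>v\})\,dv$. This is additive in $f$, so $\mc Q(f+f')=\mc Q(f)+\mc Q(f')$. Hence \eqref{eq:P} yields
\[
b=\sum_{l=1}^L(u_l-u_{l-1})\beta^l,\qquad \beta^l\in\mc Q(f_l),
\]
and these vectors are nonnegative. Reset $\beta^l_g$ to $\psi(r([\eta]))$ for $g\notin\mc S_l$, and give all coordinates of $\beta^{L+1}$ this same value. Let $\mc B$ be the convex hull of $\beta^1,\ldots,\beta^{L+1}$. Then
\begin{equation}\label{eq:slopes}
\beta(\mc G)\ge\psi(r(\mc G))\quad(\beta\in\mc B,\ \mc G\subseteq[\eta]),\qquad
\sum_{l:\,g\in\mc S_l}(u_l-u_{l-1})\beta^l_g\le b_g .
\end{equation}

Let $\hat\beta(z)=\beta^l$ for $nu_{l-1}\le z<nu_l$, where $u_{L+1}=\infty$. For a smoothing parameter $\tau>0$, define
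\[
\beta(z)=\tau\int_z^{z+1/\tau}\hat\beta(v)\,dv,\qquad q_g(z)=\int_0^z\beta_g(v)\,dv .
\]
Thus $\beta(z)\in\mc B$, and $\beta(\cdot)$ has Lipschitz constant $O(\tau)$ uniformly in $n$. By \eqref{eq:slopes},
\begin{equation}\label{eq:quota}
q_g(n\gamma_g)\le nb_g+C/\tau .
\end{equation}
The \emph{level} of a backlog vector $y$ is
\begin{equation}\label{eq:level}
\Phi(y)=\min\Big\{z\ge0:\ \sum_{g}e^{\tau(y_g-q_g(z))}\le\eta\Big\}.
\end{equation}

\begin{define}[Level policy]
Whenever the BS is free and some packet is waiting, it sends the oldest packet of a group that maximizes $Y_g-q_g(\Phi(Y))$.
\end{define}
The chosen group has a packet. This is clear if $\Phi(Y)=0$. If $\Phi(Y)>0$, equality holds in \eqref{eq:level}, so the maximum is nonnegative. When the BS is idle, all $Y_g\le0$ and $\Phi(Y)=0$.

\subsection{Age analysis under the IPQ}
The next two lemmas bound the age by the backlog and control the level.
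\begin{lemma}\label{lem:age}
For all $t$, $\Delta_{g,i}(t)\le(Y_g(t)+n_g)/r_g$.
\end{lemma}
\begin{IEEEproof}
If $m$ packets of group $g$ have been delivered, then $U_{g,i}(t)\ge(m-n_g)/r_g$ for every $i$.
\end{IEEEproof}

\begin{lemma}\label{lem:drift}
For every $a\in(0,1)$ there are $\tau>0$ and $C$, independent of $n$, such that the level policy satisfies $\E e^{a\Phi(Y(t))}\le C$ for all $t\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:drift}.
\end{IEEEproof}

\subsection{Age violation probability analysis under the IPQ}
\begin{theorem}\label{thm:ach}
Let $\gamma\in\mc P$ and $a\in(0,1)$. With a suitable $\tau$, the level policy satisfies
\[
\Pr\big(\Delta_{g,i}(t)\ge nx_g-1\big)\le Ce^{-an\gamma_g},\qquad
\Pr\big(A_{g,i}(k)\ge nx_g\big)\le Ce^{-an\gamma_g}
\]
for all $n,g,i,t,k$. Consequently, $\mc P\subseteq\Rper$.
\end{theorem}
\begin{IEEEproof}
Take $\tau$ from Lemma~\ref{lem:drift}. If $\Delta_{g,i}(t)\ge nx_g-1$, then
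\[
q_g(\Phi(Y(t)))\overset{(a)}{\ge}Y_g(t)-\tau^{-1}\log\eta\overset{(b)}{\ge}nb_g-C,
\]
where (a) uses \eqref{eq:level} and (b) uses Lemma~\ref{lem:age}. The slope of $q_g$ is at least $\psi(r_g)>0$, so \eqref{eq:quota} gives $\Phi(Y(t))\ge n\gamma_g-C$. Markov's inequality proves the first bound. The second follows by applying the first at the deterministic time $S_{g,i}(k-1)+nx_g-1$. Letting $a\uparrow1$ slowly with $n$ shows that $\gamma\in\Rper$.
\end{IEEEproof}

\subsection{Common decay rate under the IPQ}
If all groups ask for the same rate, testing \eqref{eq:P} reduces to $\eta$ scalar equations.
\begin{corollary}\label{cor:common}
The vector $(u,\ldots,u)$, $u>0$, lies in $\mc P$ if and only if there are $0=R_0<R_1<\cdots<R_\eta<1/\mu$ with
\begin{equation}\label{eq:recursion}
x_g(R_g-R_{g-1})-u\big(\psi(R_g)-\psi(R_{g-1})\big)\ge\alpha_g,\qquad g\in[\eta].
\end{equation}
In that case each $R_g$ may be taken to be the smallest solution given $R_{g-1}$, and $r_g=R_g-R_{g-1}$ satisfies \eqref{eq:P}.
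\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apx:common}.
\end{IEEEproof}

\section{Arbitrary Causal Policies}\label{sec:all}
We now remove all restrictions on sampling and queueing. Section~\ref{sub:demand} bounds the demand that any policy must meet, and Section~\ref{sub:main} derives the main theorem. Fixed-order policies and the behavior near capacity follow in Sections~\ref{sub:fix} and~\ref{sub:cap}.

\subsection{Age analysis under an arbitrary policy}\label{sub:demand}
A fresh source must have started a transmission recently. Hence, for $t>nx_g$,
\begin{equation}\label{eq:window}
N_g[t-nx_g,t)\ge n_g-Z_g(t).
\end{equation}
We test this inequality against a link that slows down without warning, in several stages. Stage $l$ lasts $nT_l$ and allows about $nw_l$ transmissions. Group $g$ has to stay fresh as long as the stages so far have probability well above $e^{-n\gamma_g}$.

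\begin{define}[Slowdown]
A slowdown for $\gamma$ consists of positive pairs $(T_l,w_l)$, $l\in[L]$, a set $\mc G\subseteq[\eta]$, and indices $\ell(g)\in[L]$ such that $\sum_{l\le\ell(g)}I(T_l,w_l)<\gamma_g$ for all $g\in\mc G$. We write $H_g=\sum_{l\le\ell(g)}T_l$.
\end{define}

\begin{lemma}\label{lem:demand}
If $\gamma\in\Rall$, there is a vector $r\ge\rho$ with $r([\eta])\le1/\mu$ such that every slowdown for $\gamma$ and all integers $j_g\ge0$ satisfy
\begin{equation}\label{eq:demand}
\sum_{g\in\mc G}\big[j_g\alpha_g-r_g(j_gx_g-H_g)^+\big]\le\sum_{l}w_l .
\end{equation}
If $\gamma\in\Rper$, the same statement holds with \eqref{eq:demand} replaced by
\begin{equation}\label{eq:demandIPQ}
\sum_{g\in\mc G}\big[\alpha_g+r_g(H_g-x_g)\big]\le\sum_lw_l .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:demand}.
\end{IEEEproof}
In \eqref{eq:demand}, $r_g$ is the long-run rate at which group $g$ is served. The group needs $j_gn_g$ transmissions in $j_g$ consecutive windows. Before the slowdown begins, it receives them only at rate $r_g$, because the policy cannot foresee the slowdown.

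\subsection{Age violation probability analysis under an arbitrary policy}\label{sub:main}
The gap between $\Rall$ and $\mc P$ is bounded by a constant that depends only on the law of $V$:
\begin{equation}\label{eq:cV}
c_V=2\sup_{0<s<1/\mu}\frac{\psi\big(s+\frac12s(1-\mu s)\big)}{\psi(s)} .
\end{equation}
\begin{lemma}\label{lem:four}
If $\theta_{\max}<\infty$, then $c_V<\infty$. If
\begin{equation}\label{eq:A}
\Lambda(\theta)^2\le\mu\theta^2\Lambda'(\theta)\qquad(0<\theta<\theta_{\max}),
\end{equation}
then $c_V\le4$. Condition \eqref{eq:A} holds for exponential, gamma, and geometric laws. It is preserved by independent sums and by adding a positive constant.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:four}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:tail}, for any number of groups and any $\alpha_g,x_g>0$, the following hold.
\begin{enumerate}
\item $\Rper=\mc P$.
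\item If $c_V<\infty$, then $\Rall\subseteq c_V\mc P$. In particular, under \eqref{eq:A},
\[
\mc P\ \subseteq\ \Rall\ \subseteq\ 4\mc P .
\]
\item Every $\gamma\in\Rall$ is achievable by periodic IPQ policies for the thresholds $2nx_g$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with an observation. Let $s\in(0,\infty)^\eta$ and $c\in\mathbb R^\eta$, and suppose that $\sum_{g\in\mc G}(s_gH_g-c_g)\le\sum_lw_l$ for every slowdown for $\gamma$. Then
\begin{equation}\label{eq:obs}
c(\mc G)\ge F(\mc G;s,\gamma)\qquad\text{for all }\mc G.
\end{equation}
To see this, let $u_1<\cdots<u_L$ be the values of $\gamma_g$ on $\mc G$, with $u_0=0$. Define $\ell(g)$ by $u_{\ell(g)}=\gamma_g$, and let $\mc G_l=\{g\in\mc G:\gamma_g\ge u_l\}$. For $a<1$, any pairs with $I(T_l,w_l)\le a(u_l-u_{l-1})$ form a slowdown. Thus $c(\mc G)\ge\sum_l(s(\mc G_l)T_l-w_l)$. Maximizing each term by \eqref{eq:dual} and letting $a\uparrow1$ gives \eqref{eq:obs}.

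For $\gamma\in\Rper$, apply the observation to \eqref{eq:demandIPQ} with $s=r$ and $c_g=r_gx_g-\alpha_g$. The result is \eqref{eq:P}. Together with Theorem~\ref{thm:ach}, this proves part 1.

Now let $\gamma\in\Rall$, and take $r$ from Lemma~\ref{lem:demand}. Put
\[
\delta_g=x_g-\frac{\alpha_g}{r_g}\in[0,x_g),\qquad z_g=\frac{\rho_g\delta_g}{x_g}=\rho_g-\frac{\rho_g^2}{r_g}.
\]
Write $H_g=mx_g+t$ with $m$ an integer and $0\le t<x_g$. If $t\le\delta_g$, choose $j_g=m$, so that the bracket in \eqref{eq:demand} equals $m\alpha_g$. Otherwise choose $j_g=m+1$, so that it equals $m\alpha_g+r_g(t-\delta_g)$. Since $r_g\ge\rho_g$, in both cases it is at least $\rho_g(H_g-\delta_g)$. The observation, with $s=\rho$, gives
\begin{equation}\label{eq:outer}
\sum_{g\in\mc G}x_gz_g\ge F(\mc G;\rho,\gamma)\qquad\text{for all }\mc G.
\end{equation}
In particular, $\rho([\eta])<1/\mu$. Since $x_gz_g\le\alpha_g=\rho_g(2x_g)-\alpha_g$, the rates $\rho$ satisfy \eqref{eq:P} for the doubled thresholds. This proves part 3.

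For part 2, we choose the sampling rates $r'_g=\rho_g+z_g/2$. For every nonempty $\mc S\subseteq[\eta]$,
\[
z(\mc S)\overset{(a)}{\le}\rho(\mc S)-\frac{\rho(\mc S)^2}{r(\mc S)}\overset{(b)}{\le}\rho(\mc S)\big(1-\mu\rho(\mc S)\big),
\]
where (a) is the Cauchy--Schwarz inequality and (b) uses $r(\mc S)\le1/\mu$. By \eqref{eq:cV}, $\psi(r'(\mc S))\le\frac12c_V\psi(\rho(\mc S))$. Combining this with \eqref{eq:outer}, we get
\[
\sum_{g\in\mc G}(r'_gx_g-\alpha_g)=\frac12\sum_{g\in\mc G}x_gz_g\ge\frac12F(\mc G;\rho,\gamma)\ge\frac1{c_V}F(\mc G;r',\gamma)=F(\mc G;r',\gamma/c_V).
\]
Hence $\gamma/c_V\in\mc P$. Lemma~\ref{lem:four} gives the factor $4$.
\end{IEEEproof}

\begin{corollary}[Homogeneous case]\label{cor:homo}
Every $\gamma\in\Rall$ satisfies $\gamma_g\le I(x_g,\alpha_g)$. If $\eta=1$, then $\Rall=\mc P=(0,I(x_1,\alpha_1)]$.
\end{corollary}
\begin{IEEEproof}
Take $\mc G=\{g\}$, $L=1$, $T_1=x_g$, and $j_g=1$ in \eqref{eq:demand}. This shows that $I(x_g,w)\ge\gamma_g$ for all $w<\alpha_g$, and we let $w\uparrow\alpha_g$. For $\eta=1$, \eqref{eq:P} reads $\gamma_1\le\theta x_1-\alpha_1\Lambda(\theta)$ with $\theta=\theta(r_1)$.
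\end{IEEEproof}

\subsection{Fixed-order policies}\label{sub:fix}
Let $W_g=\max_{s\ge0}\{sx_g-\gamma_g\psi(s)\}$. Roughly, the link completes $nW_g$ transmissions in time $nx_g$ with failure probability $e^{-n\gamma_g}$.
\begin{theorem}\label{thm:fix}
Let $\gamma\in\Rfix$. If $w_g>0$ and $I(x_g,w_g)<\gamma_g$ for all $g$, then $\sum_g\alpha_g/w_g\le1$. Consequently, $\sum_g\alpha_g/W_g\le1$ and $\Rfix\subseteq\mc P$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:fix}.
\end{IEEEproof}

\subsection{The asymptotic decay rate near capacity}\label{sub:cap}
Fix the thresholds and positive load shares $\pi_g$ with $\sum_g\pi_g=1$. Set $\alpha_g=(1-\epsilon)\pi_gx_g/\mu$, so that the load $\mu\rho([\eta])$ is $1-\epsilon$. Let $\Gamma_{\rm all}$, $\Gamma_{\rm per}$, and $\Gamma_{\rm fix}$ be the suprema of $\min_g\gamma_g$ over the three regions. Define
\[
\Gamma_0=\frac{\mu x_\eta\epsilon^2}{2\sigma^2}.
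\]
\begin{theorem}\label{thm:cap}
Under Assumption~\ref{as:tail}, the following hold as $\epsilon\downarrow0$.
\begin{enumerate}
\item $\Gamma_{\rm per}/\Gamma_0\to1$.
\item $\limsup\Gamma_{\rm all}/\Gamma_0\le(3+2\sqrt2)/4$. If every $x_\eta/x_g$ is an integer, then $\Gamma_{\rm all}/\Gamma_0\to1$.
\item $\limsup\Gamma_{\rm fix}/\Gamma_0\le\big(\sum_g\pi_g\sqrt{x_\eta/x_g}\big)^{-2}$.
\item If $V$ is exponential and some $x_\eta/x_g$ is not an integer, then $\liminf\Gamma_{\rm all}/\Gamma_0>1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:cap}.
\end{IEEEproof}
The largest threshold governs the rate because the most tolerant group can absorb the fluctuations of the link on behalf of all others. A fixed order exposes every group to them. For example, with two equal load shares and $x_2=100x_1$, it loses a factor of at least $30$ in the limit. The loss grows without bound with $x_2/x_1$.

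\section{Discussion and Numerical Example}\label{sec:disc}
We use the thresholds and the transmission law of the first experiment in \cite{Lin23}, with $n$ sources in total. Thus $\alpha_g=1/3$, $(x_1,x_2,x_3)=(8,14,25)$, and $V$ is exponential with $\mu=3$. In this case $\psi(s)=1/y$ when $s=(1-e^{-y})/(\mu y)$.

Choose $R_1,R_2,R_3$ corresponding to $y=2.66,\,1.42,\,0.80$, and let $u=1.59$. The left sides of \eqref{eq:recursion} are approximately $0.335$, $0.338$, and $0.418$, all above $1/3$. Corollaries~\ref{cor:common} and~\ref{cor:homo} therefore bound the best common rates by
\[
1.59\le\Gamma_{\rm per}\le\Gamma_{\rm all}\le I(8,1/3)=\frac{7-\log8}{3}<1.641 .
\]
Here the level policy is within $4\%$ of the best causal policy. For comparison, consider GRR with the synchronized periods $(5n,10n,20n)$ of that experiment. The peak age of the last source is at least $20n$ plus $n$ transmission times, so its decay rate is at most $I(5,1)<0.156$. The tenfold improvement reflects the choice of sampling as well as the scheduler.

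Our results also quantify the comparison between the IPQ and the SPQ in \cite{Lin23}. Suppose that periods and phases can be designed. Then discarding packets does not improve the decay rate of a homogeneous system. It can improve the rates of a heterogeneous system by at most a factor of four under \eqref{eq:A}. If the sampling times are imposed, our converses remain valid, but $\mc P$ need not be achievable.

\section{Conclusion}\label{sec:conc}
For exponential, gamma, and geometric transmission times, we determined the decay rates achievable by causal policies on a shared nonpreemptive link up to a factor of four. The inner bound needs only periodic sampling and FCFS queues, and it contains everything that a fixed service order can achieve. Part 4 of Theorem~\ref{thm:cap} shows that the factor cannot be replaced by one, but we do not claim that four is the smallest constant. That constant remains open, as does the case in which groups have different transmission laws.

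\appendices

\section{Proof of Lemma~\ref{lem:drift}}\label{apx:drift}
Let $\bar\theta=\max_{g,\,\beta\in\mc B}r_g/\beta_g$. By \eqref{eq:slopes}, $\bar\theta\le\max_g\theta(r_g)<\theta_{\max}$. The function $\Phi$ is nondecreasing, and $q_g(z+\bar\theta v)\ge q_g(z)+r_gv$. Hence
\begin{equation}\label{eq:lip}
\Phi(y+rv)\le\Phi(y)+\bar\theta v\qquad(v\ge0).
\end{equation}

\underline{Step 1 (Linearized increment):}
For $\beta\in\mc B$ and $\omega\in[0,1]^\eta$ with $\max_g\omega_g=1$, put $s=r\cdot\omega\in(0,1/\mu)$ and $D(v)=(sv-1)/(\beta\cdot\omega)$. By \eqref{eq:slopes} and Jensen's inequality,
\[
\beta\cdot\omega=\int_0^1\beta(\{g:\omega_g>u\})\,du\ge\int_0^1\psi\big(r(\{g:\omega_g>u\})\big)\,du\ge\psi(s).
\]
Thus $\theta=as/(\beta\cdot\omega)$ satisfies $0<\theta<\theta(s)$, and $\E e^{aD(V)}=e^{\Lambda(\theta)-\theta/s}<1$. The set of pairs $(\beta,\omega)$ is compact, and $s/(\beta\cdot\omega)\le\bar\theta$. We can therefore choose $\kappa\in(0,\theta_{\max}-\bar\theta)$, $v_0<\infty$, and $\lambda<1$ such that, for all these pairs,
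\begin{equation}\label{eq:contract}
e^{\kappa(1+1/r_1)}\Big(\E e^{aD(V)+\kappa V}+\E\big[e^{(\bar\theta+\kappa)V}\ind{V>v_0}\big]\Big)\le\lambda .
\end{equation}
Let $K$ exceed $\kappa+|D(v)|$ for all these pairs and all $v\le v_0$.

\underline{Step 2 (One transmission):}
Suppose that a transmission of group $g^*$ starts in state $y$ with $z=\Phi(y)\ge K$ and lasts $v\le v_0$. The new state is $y'_g=y_g+r_gv-\ind{g=g^*}$. Take $\beta=\beta(z)$, and let $\omega_g$ be proportional to $e^{\tau(y_g-q_g(z))}$ with $\omega_{g^*}=1$. The scheduling rule ensures that $\max_g\omega_g=1$.

For $\xi=D(v)+\kappa$, we have $z+\xi\ge0$ and $q_g(z+\xi)-q_g(z)=\beta_g\xi+O(\tau)$. Therefore
\begin{align*}
\sum_g\omega_ge^{\tau(y'_g-y_g-q_g(z+\xi)+q_g(z))}
&=\sum_g\omega_g+\tau(sv-1-\xi\,\beta\cdot\omega)+O(\tau^2)\\
&=\sum_g\omega_g-\tau\kappa\,\beta\cdot\omega+O(\tau^2),
\end{align*}
uniformly in $n$, $y$, and $v\le v_0$. Since $\beta\cdot\omega\ge\min_g\psi(r_g)>0$, we can fix $\tau$ so small that this is at most $\sum_g\omega_g$. By \eqref{eq:level},
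\begin{equation}\label{eq:step}
\Phi(y')\le\Phi(y)+D(v)+\kappa .
\end{equation}

\underline{Step 3 (Summation):}
Let $t_j$ be the start of the $j$-th transmission, and let $M_j=e^{a\Phi(Y(t_j))+\kappa t_j}$, so that $M_1=1$. Because $Y_1\ge-1$, an idle period lasts at most $1/r_1$. The level is zero throughout it. We use \eqref{eq:step} where it applies and \eqref{eq:lip} elsewhere. With $\mc F_j$ denoting the history at $t_j$, \eqref{eq:contract} gives
\[
\E[M_{j+1}\mid\mc F_j]\le\lambda M_j+Ce^{\kappa t_j}.
\]
Multiply by $\ind{t_j\le t}\ge\ind{t_{j+1}\le t}$, take expectations, and sum over $j<J$. By \eqref{eq:renewal}, $\sum_j\E[e^{\kappa t_j}\ind{t_j\le t}]\le Ce^{\kappa t}$. Rearranging and letting $J\to\infty$, we obtain
\[
\sum_j\E\big[M_j\ind{t_j\le t}\big]\le Ce^{\kappa t}.
\]
Finally, split according to the transmission in progress at time $t$, if any. Using \eqref{eq:lip} and $\Pr(V>v)\le Ce^{-(\bar\theta+\kappa)v}$, we get
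\[
\E e^{a\Phi(Y(t))}\le1+C\sum_j\E\big[e^{a\Phi(Y(t_j))-\kappa(t-t_j)}\ind{t_j\le t}\big]\le C .
\]
\hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:common}}\label{apx:common}
For a common rate, \eqref{eq:P} reads $b(\mc G)\ge u\psi(r(\mc G))$. Suppose that \eqref{eq:recursion} holds, and let $r_g=R_g-R_{g-1}$. For $g\in\mc G$, convexity gives
\[
b_g\ge u\big[\psi(R_g)-\psi(R_{g-1})\big]\ge u\big[\psi(r(\mc G\cap[g]))-\psi(r(\mc G\cap[g-1]))\big].
\]
Summing over $g\in\mc G$ proves \eqref{eq:P}.

Conversely, let $r$ satisfy \eqref{eq:P}. Define the lines $\tilde h_g(T)=r([g])T-b([g])$ and $h_g(T)=R_gT-u\psi(R_g)$. We show by induction that the smallest solution $R_g$ exists, that $R_g\le r([g])$, and that $h_g\le\tilde h_g$ on $[x_g,\infty)$. Both lines vanish for $g=0$. For $g\ge1$,
\[
r([g])x_g-u\psi(r([g]))\ge\tilde h_g(x_g)=\tilde h_{g-1}(x_g)+\alpha_g\ge h_{g-1}(x_g)+\alpha_g .
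\]
Hence the smallest solution lies in $(R_{g-1},r([g])]$ and satisfies \eqref{eq:recursion} with equality. Then $h_g(x_g)\le\tilde h_g(x_g)$, and the slope of $h_g$ is at most that of $\tilde h_g$. This completes the induction.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:demand}}\label{apx:demand}
\underline{Step 1 (The slowdown event):}
Fix $n$, a slowdown, and a large time $t$. Put $t^{(l)}=t+n(T_1+\cdots+T_l)$, with $t^{(0)}=t$. Let the transmissions that start in $[t^{(l-1)},t^{(l)})$ take their durations successively from an i.i.d.\ sequence $V^l_1,V^l_2,\ldots$. Let all other transmissions use one further sequence. If these sequences are independent, the law of the system is unchanged. Define
\[
B_l=\big\{V^l_1+\cdots+V^l_{\lceil nw_l\rceil}\ge nT_l\big\},\qquad B=\bigcap_lB_l,\qquad P_g=\prod_{l\le\ell(g)}\Pr(B_l).
\]
We use three facts.
\begin{enumerate}
\item[(i)] On $B$, we have $N[t,t^{(L)})\le\sum_l\lceil nw_l\rceil$.
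\item[(ii)] The numbers of transmissions starting before $t$ are independent of $B$.
\item[(iii)] For $s\le t+nH_g$, we have $\E[Z_g(s)\mid B]\le\E Z_g(s)/P_g$. This holds because, by causality, $Z_g(s)$ does not depend on the sequences of the stages after $\ell(g)$.
\end{enumerate}
By \eqref{eq:cramer} and the definition of a slowdown, $p_g/P_g\to0$ as $n\to\infty$ for $g\in\mc G$.

\underline{Step 2 (Causal policies):}
By \eqref{eq:renewal}, there is a sequence of horizons $\bar t\to\infty$ along which $\E N_g[0,\bar t)/\bar t\to r_g^{(n)}$ for all $g$, with $r^{(n)}([\eta])\le1/\mu$. Let $r$ be a subsequential limit of $r^{(n)}$. These choices do not depend on the slowdown.

Apply \eqref{eq:window} at the times $t+n(H_g-mx_g)$ for $0\le m<j_g$. The windows are disjoint, so
\[
j_gn_g-\sum_{m<j_g}Z_g\big(t+n(H_g-mx_g)\big)\le N_g\big[t-n(j_gx_g-H_g)^+,t\big)+N_g[t,t^{(L)}).
\]
Sum over $g\in\mc G$, take the expectation given $B$, and apply (i)--(iii). Then average over $t$ up to $\bar t$, and let $\bar t\to\infty$. For fixed $v$, the average of $\E N_g[t-v,t)$ tends to $vr_g^{(n)}$, and the average of $\E Z_g(t+v)$ has upper limit at most $n_gp_g$. We obtain
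\[
\sum_{g\in\mc G}\Big[j_gn_g\Big(1-\frac{p_g}{P_g}\Big)-nr_g^{(n)}(j_gx_g-H_g)^+\Big]\le\sum_l\lceil nw_l\rceil .
\]
Dividing by $n$ and passing to the limit gives \eqref{eq:demand}.

\underline{Step 3 (Periodic IPQ policies):}
Let $m_{g,i}(t)$ be the number of packets that source $(g,i)$ generates before $t$. Now let $r_g^{(n)}$ be the sum of the reciprocal periods in group $g$. Under FCFS, a source that is fresh at a time $s>nx_g$ has started at least $m_{g,i}(s-nx_g)+1$ transmissions.

If $r^{(n)}([\eta])>1/\mu$, then by \eqref{eq:renewal} the probability that all sources are fresh at $s$ tends to zero as $s\to\infty$. This would give $\sum_gn_gp_g\ge1$. Hence $r^{(n)}([\eta])\le1/\mu$ for large $n$, and we again take a subsequential limit $r$.

At most $m_{g,i}(t)$ transmissions of the source start before $t$. If it is fresh at $t+nH_g$, it therefore starts at least
\[
d_{g,i}(t)=1+m_{g,i}\big(t+n(H_g-x_g)\big)-m_{g,i}(t)
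\]
transmissions in $[t,t+nH_g)$. This number is deterministic and at most $2+nH_g/\mu$. Thus
\[
N_g[t,t^{(L)})\ge\sum_id_{g,i}(t)-(2+nH_g/\mu)\,Z_g(t+nH_g).
\]
The time average of $\sum_id_{g,i}(t)$ is $n_g+nr_g^{(n)}(H_g-x_g)$. Since $p_g/P_g$ is exponentially small, conditioning and averaging as in Step 2 gives \eqref{eq:demandIPQ}.

In both cases, taking $\mc G=\{g\}$, $L=1$, $j_g=1$, and $T_1=w_1\downarrow0$ shows that $r_g\ge\rho_g$.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:four}}\label{apx:four}
Write $s'=s+\frac12s(1-\mu s)$. The ratio $\psi(s')/\psi(s)$ is continuous, and by \eqref{eq:taylor} it tends to $2$ as $s\uparrow1/\mu$. If $\theta_{\max}<\infty$, then $\psi(s)\sim s/\theta_{\max}$ as $s\downarrow0$, so the ratio tends to $3/2$ there. Hence $c_V<\infty$.

With $\theta=\theta(s)$, we have
\[
\frac{(1-\mu s)\psi(s)}{s}=\frac1\theta-\frac\mu{\Lambda(\theta)} .
\]
Condition \eqref{eq:A} says that the right side is nondecreasing in $\theta$. It is therefore nonincreasing in $s$, and
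\[
\frac{\psi(s')}{\psi(s)}\le\frac{s'}{s}\cdot\frac{1-\mu s}{1-\mu s'}=\frac{3-\mu s}{2-\mu s}\le2 .
\]

To verify \eqref{eq:A}, let $f=(\Lambda')^{-1/2}$. For a gamma law with rate $\lambda$, $f$ is proportional to $\sqrt{\lambda-\theta}$. For a geometric law on $\{1,2,\ldots\}$ with failure probability $q$, $f=\sqrt{1-qe^\theta}$. In both cases $f$ is concave, so it lies above its chord on $[0,\theta]$. Integrating the inverse square of the chord gives
\[
\Lambda(\theta)=\int_0^\theta f(v)^{-2}\,dv\le\frac{\theta}{f(0)f(\theta)}=\theta\sqrt{\mu\Lambda'(\theta)} .
\]
Constants satisfy this with equality, and the Cauchy--Schwarz inequality extends it to independent sums.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:fix}}\label{apx:fix}
Let $\phi_g$ be the fraction of the positions in the cycle that belong to group $g$. Since $\sum_g\phi_g=1$, the first claim follows if $\liminf_n\phi_g\ge\alpha_g/w_g$ for every $g$. Suppose instead that $\phi_gw_g\le(1-2\zeta)\alpha_g$ for some $g$, some $\zeta>0$, and infinitely many $n$. Let $m=\lceil nw_g\rceil$.

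A block of $m$ consecutive positions contains on average $m\phi_g\le(1-\zeta)n_g$ positions of group $g$, for large such $n$. Hence at least a fraction $\zeta$ of the blocks omit some source of the group. Restricting to the best residue class modulo $m$, we get a periodic set $\mc J$ of starting positions of disjoint such blocks, with density at least $\zeta/m$.

Let $t_j$ and $V_j$ be the start and the duration of transmission $j$. The event $B_j=\{V_j+\cdots+V_{j+m-1}\ge nx_g+1\}$ is independent of $t_j$. If $j\in\mc J$ and $B_j$ occurs, the omitted source is stale throughout $(t_j+nx_g,\,t_j+nx_g+1)$. These intervals are disjoint. Also, integrating \eqref{eq:window} gives $\liminf_t\E N[0,t)/t\ge\rho_g(1-p_g)$. The expected stale time of the group per unit time is thus bounded below, and
\[
n_gp_g\ge\frac\zeta m\,\rho_g(1-p_g)\Pr(B_1).
\]
By \eqref{eq:cramer}, this contradicts $I(x_g,w_g)<\gamma_g$.

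Next, $w>W_g$ implies $I(x_g,w)<\gamma_g$. Indeed, if $I(x_g,w)>0$, the supremum defining it is attained at some $\theta(s)$, and then $I(x_g,w)=(sx_g-w)/\psi(s)<\gamma_g$. Letting $w_g\downarrow W_g$ shows that $W_g>0$ and $\sum_g\alpha_g/W_g\le1$.

Finally, let $s_g$ attain $W_g$, and put $\lambda_g=\alpha_g/W_g$ and $r_g=\lambda_gs_g$. Then $b_g=\lambda_g\gamma_g\psi(s_g)$. Convexity and $\psi(0)=0$ give $\psi(r(\mc S))\le\sum_{g\in\mc S}\lambda_g\psi(s_g)$ for every $\mc S$. Integrating this with $\mc S=\{g\in\mc G:\gamma_g>u\}$ yields $F(\mc G;r,\gamma)\le b(\mc G)$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:cap}}\label{apx:cap}
Write $x=x_\eta$.

\underline{Part 1:}
Let $r$ satisfy \eqref{eq:P}, and put $y=\sum_g(r_g-\rho_g)\in(0,\epsilon/\mu)$. The inequality for $\mc G=[\eta]$ and \eqref{eq:taylor} give
\[
\min_g\gamma_g\le\frac{xy}{\psi(r([\eta]))}=(1+o(1))\frac{2\mu^2xy(\epsilon-\mu y)}{\sigma^2}\le(1+o(1))\Gamma_0 .
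\]
Conversely, take $r_g=\rho_g+\epsilon^{3/2}$ for $g<\eta$ and $r_\eta=\rho_\eta+\epsilon/(2\mu)$. The inequality for $[\eta]$ then allows a common rate $(1-o(1))\Gamma_0$. For any other nonempty $\mc G$, $\psi(r(\mc G))$ stays bounded while $b(\mc G)/\epsilon^2\to\infty$. Those inequalities therefore hold as well.

\underline{Part 2:}
For $c>0$, let $w(T)=(T-\epsilon\sqrt{cxT})/\mu$. By \eqref{eq:taylor},
\begin{equation}\label{eq:wT}
I(T,w(T))=(c+o(1))\Gamma_0
\end{equation}
uniformly on compact subsets of $(0,\infty)$. Suppose that $c<\limsup\Gamma_{\rm all}/\Gamma_0$. For suitable small $\epsilon$, we can apply \eqref{eq:demand} with one stage $(T,w(T))$, $\mc G=[\eta]$, and $j_g=\lceil T/x_g\rceil$. The same $r$ works for all $T\in[x/2,x]$. With $y_g=r_g-\rho_g\ge0$, the inequality becomes
\begin{equation}\label{eq:saw}
\frac\epsilon\mu\sqrt{cxT}\le\frac{\epsilon T}\mu+\sum_gy_g\big(x_g\lceil T/x_g\rceil-T\big),\qquad\sum_gy_g\le\frac\epsilon\mu .
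\end{equation}
Let $T\in[x/2,x]$ be random with $\E[x_g\lceil T/x_g\rceil]\le x$ for all $g$. Averaging \eqref{eq:saw} gives $c\le x/(\E\sqrt T)^2$. If every $x/x_g$ is an integer, $T=x$ is allowed, and $c\le1$. The matching lower bound is part 1.

In general, take $\Pr(T>t)=x/t-1$ on $[x/2,x]$. For $v\in[x/2,x]$, we have $\E[v\lceil T/v\rceil]=v(1+\Pr(T>v))=x$. Each $x_g$ has an integer multiple $v$ in this interval, and $x_g\lceil T/x_g\rceil\le v\lceil T/v\rceil$. This choice is thus allowed. It has $\E\sqrt T=2(\sqrt2-1)\sqrt x$, so $c\le(3+2\sqrt2)/4$.

\underline{Part 3:}
If $0<c<\limsup\Gamma_{\rm fix}/\Gamma_0$, then \eqref{eq:wT} and Theorem~\ref{thm:fix} give
\[
(1-\epsilon)\sum_g\frac{\pi_g}{1-\epsilon\sqrt{cx/x_g}}\le1
\]
for arbitrarily small $\epsilon$. Comparing first-order terms yields $\sqrt c\sum_g\pi_g\sqrt{x/x_g}\le1$.

\underline{Part 4:}
Rescale time so that $\mu=\sigma=1$, and hence $\Gamma_0=x\epsilon^2/2$. Choose a group $f$ for which $x/x_f$ is not an integer, and set
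\[
m=\lfloor x/x_f\rfloor,\qquad h=\frac{x-mx_f}3,\qquad d=(m+1)x_f-x,\qquad\nu=\frac h{64x}.
\]
All four numbers are positive. The policy below gives group $f$ a small surplus and withdraws it during a slowdown. Since $(m+1)x_f>x$, a window of length $x$ can recover more surplus than it supplies.

\emph{The policy.} The BS never idles, generates each packet when its transmission starts, and cycles through the sources within each group. The start times after zero then form a unit-rate Poisson process. From now on we measure time in units of $n$. Let $X(t)=N[0,nt)/n-t$. Its increments are independent, and an increment $\xi$ over a length $v$, away from zero, satisfies
\begin{equation}\label{eq:poisson}
\log\E e^{-n\theta\xi}=nv(e^{-\theta}-1+\theta)\le nv\theta^2/2\qquad(\theta\ge0).
\end{equation}
Call $s\in\mathbb Z/n$ \emph{slow} if $s>h$ and $X(s)-X(s-h)\le-\epsilon h/2$. Define
\begin{align*}
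J(t)&=\frac1h\int_{t-h}^t\ind{\lfloor ns\rfloor/n\text{ is slow}}\,ds,\\
K_g(t)&=\Big(\rho_g+\frac{2\epsilon^{3/2}}{x_g}\Big)t+\ind{g=f}\,\nu\epsilon\Big(t-x_f\sum_{j=0}^mJ(t-jx_f)\Big),\qquad g<\eta .
\end{align*}
The process $J$ is causal, takes values in $[0,1]$, and is $(1/h)$-Lipschitz. For small $\epsilon$, each $K_g$ is therefore increasing, and their total slope is at most $1-\pi_\eta/2$. A token for group $g$ is issued whenever $nK_g$ crosses an integer. At each start, the BS uses the oldest unused token and serves its group. If there is none, it serves group $\eta$.

Let $Q(t)$ be the number of unused tokens. Looking back to the last time at which there was none gives
\[
Q(t)\le C+\sup_{s\le t}\big\{n(1-\pi_\eta/2)(t-s)-N[ns,nt)\big\}.
\]
The exponential maximal inequality for the time-reversed Poisson process gives $\Pr(Q(t)>n\epsilon^{3/2})\le Ce^{-c_0n\epsilon^{3/2}}$, where $c_0>0$ depends only on $\pi_\eta$. This is negligible on the scale $n\epsilon^2$. We may thus fix $t\ge4x$, take $n$ large, and assume that $Q(t),Q(t-x)\le n\epsilon^{3/2}$. Note that all sources of group $g$ are fresh at $t$ if the group has $n_g+1$ starts in $[t-x_g,t)$.

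\emph{Groups $g<\eta$.} Over a window of length $x_f$, the extra term in $K_f$ increases by $\nu\epsilon x_f\big(1-J(t)+J(t-(m+1)x_f)\big)\ge0$. Hence $K_g(t)-K_g(t-x_g)\ge\alpha_g+2\epsilon^{3/2}$ for every $g<\eta$. At most $n\epsilon^{3/2}$ of the tokens are unused, so these groups are fresh.

\emph{Group $\eta$.} Let $\xi=X(t)-X(t-x)$ and
\[
\Psi=\sum_{j=0}^m\big[J(t-jx_f)-J(t-x-jx_f)\big]\in[-m-1,m+1].
\]
Group $\eta$ receives all of the $n(x+\xi)$ starts in $[t-x,t)$ that use no token. Since $\alpha_\eta+x\sum_{g<\eta}\rho_g=(1-\epsilon)x$, it can have a stale source only if
\begin{equation}\label{eq:stale}
\xi\le-\epsilon x+\nu\epsilon(x-x_f\Psi)+O(\epsilon^{3/2}).
\end{equation}
If $\Psi=m+1$, the right side is $-\epsilon(x+\nu d)+O(\epsilon^{3/2})$. The Chernoff bound from \eqref{eq:poisson} with $\theta=\epsilon$ then gives the decay rate $\epsilon^2(x/2+\nu d-o(1))$.

Suppose that $\Psi<m+1$. Since $x-x_f\Psi\le3x$, \eqref{eq:stale} implies $\xi\le-\epsilon x(1-4\nu)$ for small $\epsilon$. Moreover, some $J(t-jx_f)$ is below one or some $J(t-x-jx_f)$ is positive. Accordingly, one of two cases holds for some $s\in\mathbb Z/n$, where $\xi'=X(s)-X(s-h)$.
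\begin{itemize}
\item The point $s$ is not slow and $[s-h,s]\subseteq[t-x,t]$. Then $\xi-\xi'/2\le-\epsilon x(1-4\nu)+\epsilon h/4$, while
\[
\log\E e^{-n\epsilon(\xi-\xi'/2)}\le n\epsilon^2\big((x-h)/2+h/8\big).
\]
\item The point $s$ is slow and $s\in[t-2x,t-x]$. Then $\xi+\xi'/2\le-\epsilon x(1-4\nu)-\epsilon h/4$, while
\[
\log\E e^{-n\epsilon(\xi+\xi'/2)}\le n\epsilon^2(x/2+h/8).
\]
\end{itemize}
In both cases the Chernoff bound gives the decay rate $\epsilon^2(x/2+h/8-4\nu x)=\epsilon^2(x/2+h/16)$. There are only $O(n)$ choices of $s$, and all bounds are uniform in $t$. Therefore
\[
\liminf_{\epsilon\downarrow0}\frac{\Gamma_{\rm all}}{\Gamma_0}\ge1+\frac2x\min\Big\{\nu d,\frac h{16}\Big\}>1 .
\]
\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{Kaul12} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
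\bibitem{Seo19} J.-B. Seo and J. Choi, ``On the outage probability of peak age-of-information for D/G/1 queuing systems,'' \emph{IEEE Commun. Lett.}, vol. 23, no. 6, pp. 1021--1024, 2019.
\bibitem{Champati21} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 1, pp. 365--381, 2021.
\bibitem{Bedewy21} A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, ``Optimal sampling and scheduling for timely status updates in multi-source networks,'' arXiv:2001.09863, 2020.
\bibitem{Srivastava19} A. Srivastava, A. Sinha, and K. Jagannathan, ``On minimizing the maximum age-of-information for wireless erasure channels,'' arXiv:1904.00647, 2019.
\bibitem{Li24} C. Li, Q. Liu, S. Li, Y. Chen, Y. T. Hou, W. Lou, and S. Kompella, ``Scheduling with soft age of information deadlines,'' \emph{IEEE Internet Things J.}, 2024.
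\bibitem{Zhou23} X. Zhou, I. Koprulu, and A. Eryilmaz, ``Age-optimal multi-channel-scheduling under energy and tolerance constraints,'' arXiv:2301.00562, 2023.
\bibitem{Lin23} K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, ``Scheduling for periodic multi-source systems with peak-age violation guarantees,'' \emph{IEEE Trans. Commun.}, vol. 71, no. 12, pp. 7102--7116, 2023; arXiv:2308.05445.
\bibitem{Lin25} K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, ``Randomized scheduling for periodic multi-source systems with PAoI violation guarantees,'' arXiv:2501.17412, 2025.
\bibitem{Bertsimas98} D. Bertsimas, I. C. Paschalidis, and J. N. Tsitsiklis, ``Asymptotic buffer overflow probabilities in multiclass multiplexers: An optimal control approach,'' \emph{IEEE Trans. Autom. Control}, vol. 43, no. 3, pp. 315--335, 1998.
\bibitem{Stolyar01} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' \emph{Ann. Appl. Probab.}, vol. 11, no. 1, pp. 1--48, 2001.
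\bibitem{Venkat10} V. J. Venkataramanan and X. Lin, ``On wireless scheduling algorithms for minimizing the queue-overflow probability,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, no. 3, pp. 788--801, 2010.
\bibitem{Hajek82} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, no. 3, pp. 502--525, 1982.
\bibitem{Edmonds70} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp. 69--87.
\bibitem{Shanthikumar92} J. G. Shanthikumar and D. D. Yao, ``Multiclass queueing systems: Polymatroidal structure and optimal scheduling control,'' \emph{Oper. Res.}, vol. 40, pp. S293--S299, 1992.
\bibitem{Baruah90} S. K. Baruah, A. K. Mok, and L. E. Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{Proc. IEEE Real-Time Syst. Symp.}, 1990, pp. 182--190.
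\bibitem{Dembo98} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\end{thebibliography}
\end{document}
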